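\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathsf R}\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\Reg}{\operatorname{Reg}}\newcommand{\Disc}{\operatorname{Disc}}

\title{Minimax Regret for Neural Reinforcement Learning:\\ A Third Layer Costs Two Action Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

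\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning with continuous states and actions and adversarial initial states, when the mean rewards and transition densities are neural networks of depth $L$, arbitrary width, and bounded norm. For the activation $x_+^\nu$ and action dimension $d_A$, we prove that the smallest regret exponent valid in every state dimension is
\[
e_2=\max\Big\{\frac34,\frac{\nu+d_A}{2\nu+d_A}\Big\}\ \text{ for }L=2,\qquad
e_L=\max\Big\{\frac34,\frac{\nu+d_A+2}{2\nu+d_A+2}\Big\}\ \text{ for all }L\ge3.
\]
It is attained with a prefactor linear in the state dimension and quadratic in the horizon, up to logarithms. For two-layer networks with $d_A\ge2\nu$, an MDP of any state dimension therefore has the regret exponent of a bandit at a single state. A third layer acts like two more action dimensions, and further layers leave the exponent unchanged. This depth separation appears neither in the Rademacher complexity of the networks nor in their single-state bandit rate. The upper bound follows from a theorem for general function classes, which charges each action scale only for the information needed at that scale. We prove it by minimax duality from a Bayesian algorithm, Posterior Occupancy Matching (\texttt{POM}). The lower bound hides a good action behind a sign that varies with the state.
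\end{abstract}

\section{Introduction}

Reinforcement learning (RL) with neural networks is used in problems whose states are high-dimensional observations and whose actions are a few continuous controls \citep{lillicrap}. Regret theory has moved toward this setting through tabular, linear, and kernel models \citep{azar,jin,yang}, and \citet{vakili} describes kernels as the last step before neural networks. A kernel fixes its features in advance, whereas a network of bounded norm may use any features it can represent.

We consider episodic Markov decision processes (MDPs) with state dimension $d_S$ and action dimension $d_A$. The unknown rewards and transition densities are networks of depth $L$ with activation $x_+^\nu$; the case $\nu=1$ is the ReLU. The weights have bounded norm, and the width is unrestricted.

The difficulty is that two costs interact. To reach accuracy $\Delta$, the learner must search about $\Delta^{-d_A/\nu}$ action cells, and it must identify a function from a class of entropy about $\Delta^{-2}$. General reductions from decision making to estimation multiply these numbers \citep{krish,dec}. With a further factor $\Delta^{-2}$ for noise, this suggests $\Delta^{-4-d_A/\nu}$ episodes.

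\citet{hu} found that the costs do not multiply for Sobolev kernels. If $d_A\ge2\nu$, their minimax exponent is the single-state exponent $e_A:=\frac{\nu+d_A}{2\nu+d_A}$, whatever the state dimension. They trace this to the Hilbert norm, which all states must share. A network norm is also shared by all states, but it is not a Hilbert norm. This leads to our question:
\begin{center}\itshape
What is the minimax regret of neural reinforcement learning, and when do the states come at no cost?
\end{center}

\paragraph{Our Contributions.}
The answer depends on depth. With $e_L$ as in the abstract, the minimax regret over $T$ episodes satisfies
\[
\widetilde\Omega\big(T^{e_A}+T^{e_L-3(\nu+1)/d_S}\big)\le \Reg_L^*(T)\le\widetilde O\big(d_ST^{e_L}\big).
\]
For ReLU networks the exponents are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $d_A=1$ & $d_A=2$ & general $d_A\ge2$\\
\midrule
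bandit at one state, any depth & $2/3$ & $3/4$ & $(d_A+1)/(d_A+2)$\\
RL, depth $2$ & $3/4$ & $3/4$ & $(d_A+1)/(d_A+2)$\\
RL, depth $\ge3$ & $4/5$ & $5/6$ & $(d_A+3)/(d_A+4)$\\
\bottomrule
\end{tabular}
\end{center}
At depth two the learner pays the larger of the two costs, and from depth three on it pays their product. Both upper bounds come from Theorem~\ref{thm:general}, which applies to general function classes. Our results are statistical, and we make no claim of computational efficiency.

\section{Related Works}

\paragraph{Kernel-Based and Neural RL.}
The closest work is \citet{hu}. We keep their protocol and the form of their transition assumption, and replace the kernel norm by a network norm. Local polynomial remainders and the threshold $3/4$ both appear in their analysis. \citet{yang} treat wide networks through the tangent kernel. Outside the kernel regime, \citet{liu} analyze $\epsilon$-greedy value iteration with finitely many actions. For two-layer networks their exponent is at least $5/6$ and can approach one as the horizon grows. They assume Bellman closure, which is weaker than our transition assumption, together with independence of replayed samples. \citet{hauss} study fitted Q-iteration with continuous actions under a coverage condition on the data. \citet{dong} show that network bandits can require exponentially many samples in the action dimension.

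\paragraph{Contextual Bandits with Continuous Actions.}
For Lipschitz rewards and a finite policy class $\Pi$, \citet{krish} obtain regret of order $T^{(d_A+1)/(d_A+2)}(\ln|\Pi|)^{1/(d_A+2)}$. Applied to a cover of entropy $\Delta^{-2}$, this gives the exponent $(d_A+3)/(d_A+4)$. Thus our upper bound for deep ReLU networks is essentially known at horizon one. We show that it is tight, extend it to MDPs, and improve on the product of the two costs at depth two and, for $\nu\ge2$, at every depth. The dimension-free exponent $3/4$ goes back to \citet{abe}; see also \citet{squarecb}.

\paragraph{Depth Separation.}
\citet{eldan}, \citet{ongie}, and \citet{parkinson} exhibit targets that three layers represent or learn much more cheaply than two. Our separation compares the minimax regrets of the two model classes and is caused by exploration.

\paragraph{Proof Techniques.}
We use the information-ratio method \citep{russo}, with compressed targets \citep{dongvr} and minimax duality \citep{bubeck}. Other forms of chaining in bandits appear in \citet{cesa} and \citet{gouv}. Our use of a dominating state measure follows the coverability analysis of \citet{xie}, and truncated occupancy measures were used by \citet{qian}. The sequential complexity tools are those of \citet{rst}. Our lower bound draws on the hardness of detecting sparse signals \citep{baraud}.

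\paragraph{Notations.}
Let $[n]:=\{1,\dots,n\}$ and $x_+:=\max\{x,0\}$. The uniformly closed convex hull of $\cG\cup-\cG$ is $\overline{\operatorname{aconv}}\,\cG$. The unnormalized sequential Rademacher complexity is
\[
\Rad_n(\cG):=\sup\ \E\sup_{g\in\cG}\sum_{t=1}^n\epsilon_tg(x_t),
\]
where the $\epsilon_t$ are independent uniform signs and the outer supremum is over points $x_t$ that are functions of $\epsilon_1,\dots,\epsilon_{t-1}$. We call such sequences predictable. Unless stated otherwise, $c,C,C_i>0$ depend only on $\nu,L,d_A$.

\section{Neural Reinforcement Learning}\label{sec:setup}

Let $\cS=[0,1]^{d_S}$, $\cA=[0,1]^{d_A}$, $\cZ=\cS\times\cA$, and $d=d_S+d_A$. An MDP $M$ of horizon $H\ge1$ has unknown mean rewards $r^h:\cZ\to[0,1]$ and unknown transition kernels $P^h$. There are $T\ge2$ episodes. In episode $t$, an adversary who knows $M$ and the past trajectories chooses $s_t^1$. At step $h$ the learner sees $s_t^h$, plays $a_t^h$, and receives $X_t^h\in[0,1]$ with conditional mean $r^h(s_t^h,a_t^h)$. If $h<H$, the next state is drawn from $P^h(\cdot\mid s_t^h,a_t^h)$. With $V_*$ the optimal value from step one, the expected regret is
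\[
\E\sum_{t=1}^T\Big[V_*(s_t^1)-\sum_{h=1}^HX_t^h\Big].
\]

Let $\cF$ be a symmetric class of measurable functions $\cZ\to[-1,1]$, let $B\ge1$, and let $\mu$ be a probability measure on $\cS$. All three are known.

\begin{assumption}\label{ass}
For all $h$ and all measurable $E\subseteq\cS$, we have $r^h\in B\cF$ and $P^h(E\mid\cdot)\in B\mu(E)\cF$.
\end{assumption}

This is the integrated form of the condition in \citet{vakili} and \citet{hu}, under which the density $z\mapsto P^h(s'\mid z)$ has norm at most $B$ for each $s'$. Write $\Reg^*(\cF,T)$ for the infimum over algorithms of the supremum of the expected regret over these models and all adversaries.

\begin{definition}
Fix an integer $\nu\ge1$ and put $\sigma(x):=x_+^\nu$. The unit balls of networks on $\cZ$ are
\[
\cN_1:=\overline{\operatorname{aconv}}\{1,z_1,\dots,z_d\},\qquad
\cN_{L+1}:=\overline{\operatorname{aconv}}\{\sigma(g):g\in\cN_L\}.
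\]
We set $\Reg_L^*(T):=\Reg^*(\cN_L,T)$.
\end{definition}

Thus each neuron has incoming weights of $\ell_1$ norm at most one. For the ReLU, $\cN_L$ is the closed unit ball of the path norm \citep{neyshabur}, and $\cN_2$ is a Barron-type ball \citep{barron}. By induction, $1\in\cN_L$, and every member of $\cN_L$ is bounded by one and $\nu^{L-1}$-Lipschitz for $\|\cdot\|_\infty$.

\paragraph{Main Result.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} have three consequences, for fixed $\nu,L,d_A,B,H$.
\begin{enumerate}
\item[(i)] If $\ln T\le d_S\le\operatorname{polylog}T$, then $\Reg_L^*(T)=\widetilde\Theta(T^{e_L})$ for every $L\ge2$.
\item[(ii)] If $d_A\ge2\nu$, then $\Reg_2^*(T)=\widetilde\Theta(T^{e_A})$ for every fixed $d_S\ge1$.
\item[(iii)] If $d_A+2>2\nu$, which always holds for the ReLU, then $e_3>e_2$. The ratio $\Reg_3^*(T)/\Reg_2^*(T)$ then grows polynomially in $T$ for every fixed $d_S>3(\nu+1)/(e_3-e_2)$.
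\end{enumerate}

We need two facts about networks. The first supplies the hard instances.

\begin{lemma}\label{lem:closure}
For every $L\ge1$ the following hold.
\begin{enumerate}
\item[(a)] $\cN_L\subseteq C\cN_{L+1}$.
\item[(b)] $\cos(\xi\cdot z+\vartheta)\in C(1+\|\xi\|_1)^{\nu+1}\cN_2$ for all $\xi\in\mathbb R^d$ and $\vartheta\in\mathbb R$.
\item[(c)] If $\Phi\in C_c^\infty(\mathbb R^k)$, $g_1,\dots,g_k\in\cN_L$, and $0<w\le1$, then $w^\nu\Phi(g_1/w,\dots,g_k/w)\in C_\Phi\cN_{L+1}$. The constant $C_\Phi$ depends only on $\Phi$ and $\nu$.
\end{enumerate}
\end{lemma}

The second concerns what is left after polynomial approximation in the action. Partition $\cA$ into nested dyadic cubes of side $2^{-j}$, $j\ge0$. Let $\mathcal P_j$ be the space of functions on $\cA$ that are polynomials of degree at most $\rho$ on each cube of side $2^{-j}$, and put $D:=\binom{d_A+\rho}{\rho}$.

\begin{definition}
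A remainder system of degree $\rho$ for $\cF$ is a sequence of linear maps $\R_j$, $j\ge0$, on the span of $\cF$ such that $(f-\R_jf)(s,\cdot)\in\mathcal P_j$ for all $f$ and $s$. We let $\R_{-1}$ be the identity.
\end{definition}

\begin{lemma}\label{lem:remainder}
Put $\alpha_2:=\nu$ and $\alpha_L:=\nu-1$ for $L\ge3$. For $L\ge2$, the class $\cN_L$ has a remainder system of degree $\nu-1$ such that, for all $j\ge0$ and $n\ge1$,
\[
\sup_{f\in\cN_L}\|\R_jf\|_\infty\le C2^{-j\nu},\qquad
\Rad_n(\R_{j-1}\cN_L)\le C2^{-j\alpha_L}\sqrt{dn}\,\ln^{3L/2}(3n2^j).
\]
\end{lemma}

The remainders have the same size at every depth. At depth two their complexity shrinks as fast as their size, while at larger depths it loses one power of the scale.

\section{\texttt{POM}: Posterior Occupancy Matching Overview}\label{sec:pom}

This section and the next treat a general class $\cF$. Proofs are in Appendix~\ref{app:pom}.

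\subsection{Reduction to a Finite Bayesian Problem}

A \emph{grid} consists of finite sets $\widehat\cS\subseteq\cS$ and $\widehat\cA\subseteq\cA$, with measurable rounding maps $s\mapsto\hat s$ and $a\mapsto\hat a$ onto them that fix their points, such that
\begin{equation}\label{eq:grid}
|f(s,a)-f(\hat s,\hat a)|\le\eta:=(BH^2T^2)^{-1}\quad\text{for all }f\in\cF.
\end{equation}
Its size is $N:=|\widehat\cS||\widehat\cA|$. Rounding the next state turns each model $M$ into a finite MDP on the grid. We identify a subset of $\widehat\cS$ with its preimage in $\cS$. Fix a deterministic optimal Markov policy $\pi_M$ of the finite MDP.

A \emph{grid environment} is a model $M$ together with a conditional law for each observation given the observed past. Initial states in $\widehat\cS$ may have any conditional law. After a grid action, the reward is a bit with mean $r^h(s,a)$, and the next state has the law prescribed by the finite MDP. These two observations may be dependent. Regret is measured against $\pi_M$.

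\begin{lemma}\label{lem:minimax}
Suppose that, for every finitely supported prior on grid environments, some strategy has Bayesian regret at most $R$. Then $\Reg^*(\cF,T)\le R+5$.
\end{lemma}

\subsection{Matching the Occupancy of the Optimal Policy}

Fix such a prior. Let $\cH_t$ be the history up to and including $s_t^1$, and let $\E_t$ be expectation given $\cH_t$. A bar denotes the posterior mean of a quantity that depends on $M$. For a measure $q$ on state-action pairs, write $q(s):=\sum_aq(s,a)$.

At each state, \texttt{POM} plays the action that the unknown optimal policy would play, given that this policy reaches the state. The optimal policy may reach some states more often than the learner does. \texttt{POM} removes this excess mass before moving to the next step. In Algorithm~\ref{alg}, $p_M^h$ is the learner's state distribution in $M$, and $q_M^h$ is the retained part of the optimal occupancy.

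\begin{algorithm}[ht]
\caption{Posterior Occupancy Matching (\texttt{POM}), episode $t$}\label{alg}
\begin{algorithmic}[1]
\State Form the posterior given $\cH_t$. For each $M$, let $u_M^1=p_M^1$ be the point mass at $s_t^1$.
\For{$h=1,\dots,H$}
\State $\kappa^h(s)\gets\min\{1,\bar p^h(s)/\bar u^h(s)\}$, with $\kappa^h(s)=1$ if $\bar u^h(s)=0$.
\State $q_M^h(s,a)\gets\kappa^h(s)\,u_M^h(s)\,\mathbf 1\{a=\pi_M^h(s)\}$.
\State $\pi^h(a\mid s)\gets\bar q^h(s,a)/\bar q^h(s)$, chosen arbitrarily if $\bar q^h(s)=0$.
\If{$h<H$}
\State $u_M^{h+1}\gets\sum_{s,a}q_M^h(s,a)P_M^h(\cdot\mid s,a)$.
\State $p_M^{h+1}\gets\sum_{s,a}p_M^h(s)\pi^h(a\mid s)P_M^h(\cdot\mid s,a)$.
\EndIf
\EndFor
\State Execute the Markov policy $(\pi^1,\dots,\pi^H)$.
\end{algorithmic}
\end{algorithm}

Let $E_t^{h+1}:=\{s:\bar u^{h+1}(s)>\bar p^{h+1}(s)\}$. The \emph{responses} at step $h$ are the reward bit and, if $h<H$, the bit $\mathbf 1\{s_t^{h+1}\in E_t^{h+1}\}$. Their mean functions are $f_M=r_M^h$ and $f_M=P_M^h(E_t^{h+1}\mid\cdot)$. For either one, define the discrepancy
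\[
\Disc_t^h(f):=\E_t\sum_{s,a}\big[q_M^h(s,a)-p_M^h(s)\pi^h(a\mid s)\big]f_M(s,a).
\]

\begin{lemma}\label{lem:decomp}
Given $\cH_t$, the expected regret of episode $t$ is at most
\[
\sum_{h=1}^H\Disc_t^h(r^h)+H\sum_{h=1}^{H-1}\Disc_t^h\big(P^h(E_t^{h+1}\mid\cdot)\big).
\]
Moreover, $\bar q^h(s)\le\bar p^h(s)$, and $q_M^h(s)\le\zeta^h(s)$ for a measure $\zeta^h$ of mass at most $B$ that does not depend on $M$.
\end{lemma}

\section{\texttt{POM}: Information at Each Action Scale}\label{sec:scales}

Fix a remainder system, an accuracy $\Delta>0$, and integers $J\ge0$ and $m_0,\dots,m_J\ge1$ with
\begin{equation}\label{eq:cond}
\sup_{f\in\cF}\|\R_Jf\|_\infty\le\Delta,\qquad
\Rad_{m_j}(\R_{j-1}\cF)<m_j\Delta\quad(0\le j\le J).
\end{equation}
Fix also a step $h$ and one of its responses, with mean function $f_M$ in episode $t$. A \emph{scale-$j$ summary} is a function $U_{t,j}$ on the grid, determined by $(M,\cH_t)$, such that
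\[
|U_{t,j}(z)-\R_{j-1}f_M(z)|\le2B\Delta\quad\text{at every grid point }z.
\]
Summaries are used only in the analysis. Let $O_t$ be the trajectory of episode $t$, and let $I_t$ be mutual information under the conditional law given $\cH_t$.

\begin{lemma}\label{lem:onestep}
For any summaries $U_{t,0},\dots,U_{t,J}$,
\[
\Disc_t^h(f)\le\sum_{j=0}^J\Big[12B\Delta\sqrt D+\sqrt{7BD\,2^{jd_A}\,I_t(U_{t,j};O_t)}\Big].
\]
\end{lemma}

The factor $2^{jd_A}$ multiplies only the information about the remainder at scale $j$. The next lemma bounds that information over all episodes, although the sets $E_t^{h+1}$ change adaptively.

\begin{lemma}\label{lem:budget}
The summaries can be chosen so that $\sum_{t=1}^T\E\,I_t(U_{t,j};O_t)\le m_j\ln(3m_jNT)$ for each $j$.
\end{lemma}

\section{Theoretical Guarantee}

\begin{theorem}\label{thm:general}
Suppose that $\cF$ has a grid of size $N$ and a remainder system satisfying \eqref{eq:cond}. Then, for a universal constant $C$,
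\[
\Reg^*(\cF,T)\le CBH^2\sqrt D\sum_{j=0}^J\Big[T\Delta+\sqrt{2^{jd_A}m_jT\ln(3m_jNT)}\Big].
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Put $\iota:=\ln(\mathrm eBHTd)$. For every $L\ge2$, $d_S\ge1$, and $\mu$,
\[
\Reg_L^*(T)\le CBH^2d\,\iota^{3L}\,T^{e_L}.
\]
\end{theorem}

\paragraph{Upper-bound intuition.}
Ignore logarithms and factors of $d$. At action scale $w$ there are $w^{-d_A}$ cells to compare. The remainder at that scale can be described to accuracy $\Delta$ with $(w^{\alpha_L}/\Delta)^2$ nats. The scale therefore needs $w^{2\alpha_L-d_A}\Delta^{-4}$ episodes. As $w$ ranges over $[\Delta^{1/\nu},1]$, the largest value occurs at an endpoint. The coarse end gives $\Delta^{-4}$, hence the exponent $3/4$. The fine end gives $\Delta^{-2-d_A/\nu}$ at depth two and $\Delta^{-2-(d_A+2)/\nu}$ at larger depths.

Kernels behave like depth two. If $\cF$ is a Hilbert ball and $\|\R_jf\|_\infty\le\varepsilon$ on $\cF$, orthogonality of martingale increments gives $\Rad_n(\R_j\cF)\le\varepsilon\sqrt n$. For Sobolev kernels this gives the exponent $\max\{3/4,e_A\}$. It agrees with \citet{hu} when $d_A\ge2\nu$. When $d_A<2\nu$, their exponent is smaller and tends to $3/4$ as $d_S\to\infty$.

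\begin{theorem}\label{thm:lower}
There is $T_0$, depending only on $\nu,L,d_A$, such that for all $T\ge T_0$, $d_S\ge1$, $B\ge1$, $H\ge1$, and $\mu$,
\[
\Reg_L^*(T)\ge c\max\Big\{T^{e_A},\ \frac{T^{e_L}}{\Lambda}\Big\},\qquad
\Lambda:=\big(T^{3/d_S}\ln T\big)^{\nu+1},\qquad L\ge2.
\]
The bound holds with independent uniform initial states.
\end{theorem}

\paragraph{Lower-bound intuition.}
Hide a bump of width $w$ and height $\Delta$ in one action cell. Checking a cell takes $\Delta^{-2}$ samples, and $\Delta=w^\nu$ gives the exponent $e_A$.

Now multiply the bump by a random signed sum of $k$ cosines of the state, with frequencies drawn from a much larger set. Keep the typical height at $\Delta$. The bump averages to zero over states, and it cannot be detected until individual frequencies can be found. Checking a cell now takes $k\Delta^{-2}$ samples.

Averaging $k$ networks with random signs divides the height by $\sqrt k$, so this disguise normally has a price. A third layer avoids it. The average of $k=w^{-2}$ signed cosines has size about $w$, which is the scale on which the bump already varies. By Lemma~\ref{lem:closure}(c), this average can enter the bump as one more coordinate, and the height remains about $w^\nu$. The search becomes $w^{-2}$ times longer, exactly as if there were two more action dimensions.

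Our instances place the unknown function in the first reward. For $H,B\ge2$ and Lebesgue $\mu$, the two-region transition of \citet{hu} encodes the same Bernoulli observation in the next state. The lower bound then also holds with known deterministic rewards.

\section{Discussion}

We have determined the dimension-free minimax regret exponent of RL with norm-bounded networks at every fixed depth. The exponent is governed by how fast the Rademacher complexity of the action remainders decays with the scale. Kernels and two-layer networks share one decay rate, and all deeper networks share another.

Several questions remain open. For fixed $d_S$, our exponents match when $L=2$ and $d_A\ge2\nu$, and otherwise differ by at most $3(\nu+1)/d_S$. We have not optimized the dependence on $H$, $B$, $L$, or $d_A$. Lemma~\ref{lem:onestep} needs a reference measure common to all models, and we do not know the rates under Bellman closure alone. Finally, the prior-free algorithm is the solution of a very large finite game, and it would be useful to attain the same exponents with a regression oracle.

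\begin{thebibliography}{99}\small
\bibitem[Abe et al.(2003)]{abe} N. Abe, A. Biermann, and P. Long. Reinforcement learning with immediate rewards and linear hypotheses. \emph{Algorithmica}, 37, 2003.
\bibitem[Azar et al.(2017)]{azar} M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Baraud(2002)]{baraud} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8, 2002.
\bibitem[Barron(1993)]{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 39, 1993.
\bibitem[Ben-David et al.(2009)]{bendavid} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Bubeck et al.(2015)]{bubeck} S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
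\bibitem[Cesa-Bianchi et al.(2017)]{cesa} N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem[Dong et al.(2021)]{dong} K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. \emph{NeurIPS}, 2021.
\bibitem[Dong and Van Roy(2018)]{dongvr} S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. \emph{NeurIPS}, 2018.
\bibitem[Eldan and Shamir(2016)]{eldan} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem[Foster and Rakhlin(2020)]{squarecb} D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Foster et al.(2021)]{dec} D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
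\bibitem[Gouverneur et al.(2024)]{gouv} A. Gouverneur, B. Rodr\'iguez-G\'alvez, T. Oechtering, and M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint, 2024.
\bibitem[Hau{\ss}mann et al.(2026)]{hauss} M. Hau{\ss}mann, M. M. \c{C}elikok, and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
\bibitem[Hu and Simchi-Levi(2026)]{hu} H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
\bibitem[Jin et al.(2020)]{jin} C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Krishnamurthy et al.(2020)]{krish} A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. \emph{JMLR}, 21, 2020.
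\bibitem[Lillicrap et al.(2016)]{lillicrap} T. Lillicrap et al. Continuous control with deep reinforcement learning. \emph{ICLR}, 2016.
\bibitem[Liu et al.(2022)]{liu} F. Liu, L. Viano, and V. Cevher. Understanding deep neural function approximation in reinforcement learning via $\epsilon$-greedy exploration. \emph{NeurIPS}, 2022.
\bibitem[Neyshabur et al.(2015)]{neyshabur} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem[Ongie et al.(2020)]{ongie} G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. \emph{ICLR}, 2020.
\bibitem[Parkinson et al.(2024)]{parkinson} S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. \emph{COLT}, 2024.
\bibitem[Qian et al.(2024)]{qian} J. Qian, H. Hu, and D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. \emph{NeurIPS}, 2024.
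\bibitem[Rakhlin et al.(2015)]{rst} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. \emph{JMLR}, 16, 2015.
\bibitem[Russo and Van Roy(2016)]{russo} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Szarek(1976)]{szarek} S. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58, 1976.
\bibitem[Vakili(2024)]{vakili} S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. \emph{COLT}, 2024.
\bibitem[Xie et al.(2023)]{xie} T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Yang et al.(2020)]{yang} Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. \emph{NeurIPS}, 2020.
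\end{thebibliography}

\appendix

\section{Mathematical Tools}

\begin{lemma}\label{lem:rad}
Sequential Rademacher complexity has the following properties.
\begin{enumerate}
\item[(i)] It is unchanged by taking convex hulls or pointwise closures.
\item[(ii)] If $\cG$ is finite and bounded by $b$, then $\Rad_n(\cG)\le b\sqrt{2n\ln|\cG|}$.
\item[(iii)] If $\cG_1,\dots,\cG_k$ are symmetric and bounded by one, and $\phi$ is $\ell$-Lipschitz for $\|\cdot\|_\infty$, then, with a universal $C$,
\[
\Rad_n\{\phi(g_1,\dots,g_k):g_i\in\cG_i\}\le C\ell\ln^{3/2}(\mathrm en)\sum_i\big(\sqrt n+\Rad_n(\cG_i)\big).
\]
\item[(iv)] For predictable $x_t$ and $v_t\in[-1,1]$, we have $\E\sup_g\sum_{t\le n}\epsilon_tv_tg(x_t)\le\Rad_n(\cG)$. In particular, a symmetric class is uniformly bounded by $\Rad_n(\cG)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. Part (ii) is the finite-class bound in Section~3 of \citet{rst}. Part (iii) is the contraction lemma in their Section~4. That lemma requires $\Rad_n(\cG_i)\ge1$, which we ensure by adjoining the constants $\pm1$ at a cost of at most $\sqrt n$.

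For (iv), the left side is convex in the finitely many numbers $v_t(\epsilon_1,\dots,\epsilon_{t-1})$, so we may assume that they are signs. The products $\epsilon_tv_t$ are then independent uniform signs generating the same filtration. The last claim follows by taking $v_1=1$ and all other $v_t=0$.
\end{proof}

The next lemma is the sequential covering bound of \citet{bendavid} and \citet{rst}, in the online form that we need.

\begin{lemma}\label{lem:compress}
Suppose $\Rad_m(\cG)<m\Delta$ and $|g|<m\Delta$ for all $g\in\cG$. There is a deterministic procedure that is given $g\in\cG$, reads $x_1,\dots,x_n$ in order, and after reading $x_i$ outputs $\hat g_i$ with $|\hat g_i-g(x_i)|\le2\Delta$. It also produces a record $Y$, in a fixed set of size at most $(3mn)^m$, such that each $\hat g_i$ is a function of $(Y,x_1,\dots,x_i)$.
\end{lemma}

\begin{proof}
For nonempty $\mathcal W\subseteq\cG$, let $\dim\mathcal W$ be the largest $l$ for which there are predictable points $x_t$ and thresholds $y_t$, $t\le l$, such that every sign sequence admits $g'\in\mathcal W$ with $\epsilon_t(g'(x_t)-y_t)\ge\Delta$ for all $t$. Since $\E\epsilon_ty_t=0$, the hypothesis gives $\dim\cG<m$.

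Start with $\mathcal W=\cG$. At a point $x$, split $\mathcal W$ according to the bin $[i\Delta,(i+1)\Delta)$, $-m\le i<m$, that contains the value at $x$. Call a bin full if its part is nonempty and has the same dimension as $\mathcal W$. Two full bins cannot have indices differing by three or more, since a threshold between them would increase the dimension of $\mathcal W$. Guess $(i+3/2)\Delta$, where $i$ is the lowest full bin, or guess zero if no bin is full.

If the guess is within $2\Delta$ of $g(x)$, output it. Otherwise the bin of $g(x)$ is not full. In that case, record the time and this bin, output its left endpoint, and replace $\mathcal W$ by its part. Each entry lowers the dimension, so there are fewer than $m$ entries and at most $(2mn+1)^{m-1}$ records. The record and the points read so far determine the outputs.
\end{proof}

\section{Proofs in Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
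Let $g\in\cN_L$ and $\varphi\in C^{\nu+1}[-1,1]$. We first show that
\begin{equation}\label{eq:ridge}
\varphi(g)\in C\Big(\sum_{i\le\nu}|\varphi^{(i)}(-1)|+\int_{-1}^1|\varphi^{(\nu+1)}|\Big)\cN_{L+1}.
\end{equation}
Taylor's formula writes $\varphi(x)$ as its Taylor polynomial of degree $\nu$ at $-1$ plus $\frac1{\nu!}\int_{-1}^1\varphi^{(\nu+1)}(b)\sigma(x-b)\,db$. On $[-1,1]$, the polynomials of degree at most $\nu$ are spanned by $\sigma(x+i)=(x+i)^\nu$, $i\in[\nu+1]$. Since $1\in\cN_L$, we have $\sigma(g-b)\in(1+|b|)^\nu\cN_{L+1}$ for every real $b$. The integral is a uniform limit of Riemann sums, so \eqref{eq:ridge} follows.

Taking $\varphi(x)=x$ proves (a). Taking $\varphi(x)=\cos(\|\xi\|_1x+\vartheta)$ and $g=\xi\cdot z/\|\xi\|_1$ proves (b), the case $\xi=0$ being trivial.

For (c) we use a ridge representation, as in \citet{barron} and \citet{ongie}. Fourier inversion in polar coordinates gives
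\[
\Phi(x)=\int_{\mathbb S^{k-1}}\varphi_u(u\cdot x)\,du,\qquad
\varphi_u(y):=\operatorname{Re}\int_0^\infty\widehat\Phi(ru)\,\mathrm e^{2\pi\mathrm iry}r^{k-1}\,dr.
\]
The derivatives of $\varphi_u$ of order at most $\nu+1$ are bounded uniformly in $u$. Since $\nu+k\ge2$, two integrations by parts give $|\varphi_u^{(\nu+1)}(y)|\le C_\Phi/(1+y^2)$. Apply \eqref{eq:ridge} to $\varphi(x)=w^\nu\varphi_u(\sqrt k\,x/w)$ and $g=\sum_iu_ig_i/\sqrt k\in\cN_L$. The derivative of order $i\le\nu$ is at most $C_\Phi w^{\nu-i}\le C_\Phi$. The integral in \eqref{eq:ridge} is at most $k^{\nu/2}\int_{\mathbb R}|\varphi_u^{(\nu+1)}|\le C_\Phi$. Integrating over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
All derivatives $\partial^\beta$ are in the action, with $|\beta|\le\nu-1$. The functions $\sigma^{(i)}$, $i\le\nu-1$, are Lipschitz on $[-1,1]$. By the chain rule,
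\begin{equation}\label{eq:chain}
\partial^\beta\sigma(g)=\phi_\beta\big((\partial^\gamma g)_{\gamma\le\beta}\big),
\end{equation}
where $\phi_\beta$ is Lipschitz on bounded sets and $\phi_\beta(0)=0$. By induction on $L$, the derivatives $\partial^\beta f$ of $f\in\cN_L$ are bounded by $C$ and are $C$-Lipschitz in the action. These bounds pass to uniform limits: by the Arzel\`a--Ascoli theorem, the derivatives converge at each fixed state.

Let $a_j$ be the center of the cube of side $2^{-j}$ containing $a$, and set
\[
\R_jf(s,a):=f(s,a)-\sum_{|\beta|\le\nu-1}\partial^\beta f(s,a_j)\frac{(a-a_j)^\beta}{\beta!}.
\]
Let $\tau$ be the probability measure on $[0,1]$ with density $(\nu-1)(1-x)^{\nu-2}$, or the point mass at one if $\nu=1$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\R_jf(s,a)=\sum_{|\beta|=\nu-1}\frac{(a-a_j)^\beta}{\beta!}\int\big[\partial^\beta f(s,a_j+x(a-a_j))-\partial^\beta f(s,a_j)\big]\tau(dx).
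\end{equation}
This proves $\|\R_jf\|_\infty\le C2^{-j\nu}$.

\emph{Any depth.} By Lemma~\ref{lem:rad}(i) and (ii), $\Rad_n(\partial^\beta\cN_1)\le\sqrt{2n\ln(2d+2)}$. At each further layer, apply Lemma~\ref{lem:rad}(iii) to \eqref{eq:chain}, after rescaling the bounded arguments. The resulting class contains zero, so adjoining its negatives at most doubles its complexity. Hence
\[
\Rad_n(\partial^\beta\cN_L)\le C\sqrt{n\ln(2d+2)}\,\ln^{3(L-1)/2}(\mathrm en).
\]
The case $\beta=0$ is the claim for $\R_{-1}$. In \eqref{eq:taylor}, the multipliers $(a-a_j)^\beta$ have absolute value at most $2^{-j(\nu-1)}$. Moving the supremum inside the sum and integral and using Lemma~\ref{lem:rad}(iv), we obtain
\[
\Rad_n(\R_j\cN_L)\le C2^{-j(\nu-1)}\max_\beta\Rad_n(\partial^\beta\cN_L).
\]

\emph{Depth two.} By linearity and Lemma~\ref{lem:rad}(i), it suffices to treat the remainders of the neurons $\pm\sigma(u\cdot(1,s,a))$ with $\|u\|_1\le1$. Such a remainder equals
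\[
\pm\Big[\sigma(x+y)-\sum_{i<\nu}\sigma^{(i)}(x)\frac{y^i}{i!}\Big],\qquad x=u\cdot(1,s,a_j),\quad y=u\cdot(0,0,a-a_j).
\]
It is bounded by $C2^{-j\nu}$ and is $C$-Lipschitz in $u$ for $\|\cdot\|_1$. The $\ell_1$ ball has a $(2^{-j\nu}/n)$-net of size at most $(3n2^{j\nu})^{d+1}$. Lemma~\ref{lem:rad}(ii) now gives $\Rad_n(\R_j\cN_2)\le C2^{-j\nu}\sqrt{dn\ln(3n2^j)}$. Replacing $j$ by $j-1$ changes only the constants.
\end{proof}

\section{Proofs in Sections~\ref{sec:pom}--\ref{sec:scales}}\label{app:pom}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
There are finitely many deterministic strategies on grid histories, and every randomized strategy is equivalent to a mixture of them. For any finite set of grid environments, von Neumann's minimax theorem gives a mixture with regret at most $R$ in each. The simplex of mixtures is compact and each constraint is closed. Hence one mixture works for all grid environments.

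Run this mixture in the original problem, showing it rounded states and replacing each reward $X$ by a Bernoulli variable with mean $X$. Given the rounded history, the next reward bit and the next rounded state each have a law within total variation $B\eta$ of the law in the finite MDP. This follows from Assumption~\ref{ass} and \eqref{eq:grid}. Applying a maximal coupling to each of the two coordinates makes both marginals exact and changes their joint law by at most $2B\eta$. Keep the conditional laws of the rounded initial states. The result is a grid environment whose history law is within $2HTB\eta$ of the actual rounded history law.

The realized regret lies in $[-HT,HT]$, so its expectation changes by at most $4H^2T^2B\eta=4$. By backward induction, $V_*(s)$ and the finite optimal value at $\hat s$ differ by at most $H^2B\eta$. This adds at most one over $T$ episodes.
\end{proof}

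\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Run $\pi_M$ in $M$, and on reaching $s$ at step $h$, stop with probability $1-\kappa^h(s)$. The occupancy of this process is $q_M^h$. Stopping forfeits at most $H$. Thus the optimal value is at most $\sum_h\sum_{s,a}q_M^h(s,a)r_M^h(s,a)$ plus $H$ times the stopping probability. The learner's value is $\sum_h\sum_{s,a}p_M^h(s)\pi^h(a\mid s)r_M^h(s,a)$.

There is no stopping at step one. The posterior probability of stopping at step $h+1$ is
\[
\sum_s\big(\bar u^{h+1}(s)-\bar p^{h+1}(s)\big)_+=(\bar u^{h+1}-\bar p^{h+1})(E_t^{h+1})=\Disc_t^h\big(P^h(E_t^{h+1}\mid\cdot)\big).
\]
This proves the regret bound. Next, $\bar q^h(s)=\min\{\bar u^h(s),\bar p^h(s)\}$. Finally, let $\zeta^1$ be the point mass at $s_t^1$. For $h\ge2$, let $\zeta^h$ be $B\mu$ rounded to the grid, which dominates every transition law by Assumption~\ref{ass}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
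We work given $\cH_t$ and drop $t$ and $h$. Let $(x,b,y)$ be the learner's state, action, and response at step $h$. Given $M$, we have $x\sim p_M$, $b\sim\pi(\cdot\mid x)$, and $y\sim\operatorname{Bernoulli}(f_M(x,b))$. For $\bar p(s)>0$, put $\widetilde f(s,\cdot):=\E[f_M(s,\cdot)\mid x=s]$. Since $\bar q(s,a)=\bar q(s)\pi(a\mid s)\le\bar p(s)\pi(a\mid s)$ and $\widetilde f\ge0$,
\begin{equation}\label{eq:center}
\Disc(f)\le\E\sum_{s,a}q_M(s,a)(f_M-\widetilde f)(s,a).
\end{equation}
Only states with $\bar q(s)>0$ and actions with $\pi(a\mid s)>0$ contribute, and we restrict to these.

\emph{Splitting by scale.} At each state $s$, let $\Pi_j$ be the orthogonal projection of $L^2(\pi(\cdot\mid s))$ onto the restrictions of $\mathcal P_j$. Put $\Pi_{-1}:=0$ and $\Gamma_j:=\Pi_j-\Pi_{j-1}$. The spaces are nested, so $\Gamma_j$ is an orthogonal projection of rank at most $D2^{jd_A}$. Moreover,
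\[
\mathrm{Id}=(\mathrm{Id}-\Pi_J)+\sum_{j=0}^J\Gamma_j,\qquad
\Gamma_jf=\Gamma_j\R_{j-1}f,\qquad(\mathrm{Id}-\Pi_J)f=(\mathrm{Id}-\Pi_J)\R_Jf.
\]
Write $\Pi_j(a,a')$ and $\Gamma_j(a,a')$ for the kernels with respect to $\pi(\cdot\mid s)$, and set
\[
\lambda_j(s,a):=\sum_{a'}\pi(a'\mid s)|\Pi_j(a,a')|,\qquad
v_j(s,a):=\sum_{a'}\pi(a'\mid s)\Gamma_j(a,a')^2.
\]
The squared Hilbert--Schmidt norm of a projection is its rank. The projection $\Pi_j$ has one block of rank at most $D$ for each cube $Q$. By Cauchy--Schwarz, this block contributes at most $\pi(Q\mid s)\sqrt D$ to $\sum_a\pi(a\mid s)\lambda_j(s,a)$. Therefore
\begin{equation}\label{eq:kernels}
\E\sum_{s,a}q_M(s,a)\lambda_j(s,a)\le\sqrt D,\qquad
\sum_a\pi(a\mid s)v_j(s,a)\le D2^{jd_A}.
\end{equation}
By \eqref{eq:cond}, $|(\mathrm{Id}-\Pi_J)f_M|\le B\Delta(1+\lambda_J)$. The same bound holds for $\widetilde f$, which at each state is an average of such functions. Thus $\mathrm{Id}-\Pi_J$ contributes at most $4B\Delta\sqrt D$ to \eqref{eq:center}.

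\emph{One scale.} Fix $j$ and write $U:=U_{t,j}$ and $p_U(s):=\PP(x=s\mid U)$. Call $s$ good if $p_U(s)\ge\bar p(s)/2$. For good $s$, define
\[
f_U(s,\cdot):=\E[f_M(s,\cdot)\mid U,x=s],\qquad
G_U(s):=\|f_U(s,\cdot)-\widetilde f(s,\cdot)\|_{L^2(\pi(\cdot\mid s))}.
\]
For other states, put $G_U(s):=1$. Two models with the same summary have remainders $\R_{j-1}f$ within $4B\Delta$ on the grid. At good states this gives $|\Gamma_j(f_M-f_U)|\le4B\Delta(\lambda_j+\lambda_{j-1})$. At other states we use $|f_M-\widetilde f|\le1$. In both cases, Cauchy--Schwarz gives
\[
|\Gamma_j(f_M-\widetilde f)|(s,a)\le4B\Delta(\lambda_j+\lambda_{j-1})(s,a)+\sqrt{v_j(s,a)}\,G_U(s).
\]
By \eqref{eq:kernels}, the first term contributes at most $8B\Delta\sqrt D$ to \eqref{eq:center}. For the second, apply Cauchy--Schwarz over $a$ and then over $(M,s)$. Using $q_M(s)\le\zeta(s)$, $\bar q(s)\le\bar p(s)$, and \eqref{eq:kernels}, we get
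\begin{align*}
\Big(\E\sum_{s,a}q_M(s,a)\sqrt{v_j(s,a)}\,G_U(s)\Big)^2
&\le\Big(\sum_s\frac{\zeta(s)}{\bar p(s)}\sum_a\bar q(s,a)v_j(s,a)\Big)\,\E\sum_s\bar p(s)G_U(s)^2\\
&\le BD2^{jd_A}\,\E\sum_s\bar p(s)G_U(s)^2.
\end{align*}

\emph{Information.} Let $\ell(r):=r\ln r-r+1\ge0$. The action $b$ is independent of $M$ given $x$. The chain rule and Pinsker's inequality therefore give
\[
I(U;x,b,y)\ge\E\sum_s\bar p(s)\,\ell\Big(\frac{p_U(s)}{\bar p(s)}\Big)+2\,\E\sum_{s\text{ good}}p_U(s)G_U(s)^2.
\]
At good states $2p_U(s)\ge\bar p(s)$. At other states the value of $\ell$ is at least $\ell(1/2)>1/7$. Hence $\E\sum_s\bar p(s)G_U(s)^2\le7I(U;x,b,y)\le7I(U;O_t)$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
For the transition response, let $\cG$ consist of the functions
\[
g_M(z,E):=\R_{j-1}[P_M^h(E\mid\cdot)](z),\qquad z\in\widehat\cS\times\widehat\cA,\quad E\subseteq\widehat\cS.
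\]
Let $\mu_{s'}$ be the $\mu$-measure of the states rounded to $s'$. By Assumption~\ref{ass}, $P_M^h(E\mid\cdot)=B\sum_{s'\in E}\mu_{s'}f_{M,s'}$ with $f_{M,s'}\in\cF$. For predictable $(z_i,E_i)$, Lemma~\ref{lem:rad}(iv) gives
\begin{align*}
\E\sup_M\sum_{i\le m_j}\epsilon_ig_M(z_i,E_i)
&\le B\sum_{s'}\mu_{s'}\,\E\sup_{f\in\cF}\sum_{i\le m_j}\epsilon_i\mathbf 1\{s'\in E_i\}\R_{j-1}f(z_i)\\
&\le B\Rad_{m_j}(\R_{j-1}\cF)<m_jB\Delta.
\end{align*}
The same lemma gives $|g_M|<m_jB\Delta$. For the reward response, both bounds hold directly for $\cG=B\R_{j-1}\cF$, and the argument $E$ is omitted.

Apply Lemma~\ref{lem:compress} to $g_M$ with accuracy $B\Delta$. In episode $t$, present the $N$ points $(z,E_t^{h+1})$ in a fixed order, and let $U_{t,j}$ collect the outputs. All points presented up to then are determined by $\cH_t$. Hence $U_{t,j}$ is a valid summary. It is also a function of $\cH_t$ and the final record $Y$. By data processing and the chain rule,
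\[
\sum_t\E\,I_t(U_{t,j};O_t)\le\sum_tI(Y;O_t\mid\cH_t)\le\operatorname{Ent}(Y)\le m_j\ln(3m_jNT),
\]
where $\operatorname{Ent}$ is Shannon entropy.
\end{proof}

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a prior and run \texttt{POM}. Sum Lemma~\ref{lem:onestep} over episodes, and apply Cauchy--Schwarz and Lemma~\ref{lem:budget}. For each step and response,
\[
\sum_t\E\Disc_t^h(f)\le\sum_{j=0}^J\Big[12BT\Delta\sqrt D+\sqrt{7BD2^{jd_A}Tm_j\ln(3m_jNT)}\Big].
\]
The weights in Lemma~\ref{lem:decomp} sum to $H+H(H-1)=H^2$. The bound does not depend on the prior, so Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The Lipschitz bound on $\cN_L$ gives a grid with $\ln N\le Cd\iota$. Put
\[
\theta:=4+(d_A-2\alpha_L)_+/\nu,\qquad\Delta:=T^{-1/\theta},
\]
so that $1-1/\theta=e_L$. Let $J$ be the first index at which the uniform bound in Lemma~\ref{lem:remainder} is at most $\Delta$. Then $2^{J\nu}\le C/\Delta$ and $J\le C\iota$. By the same lemma, \eqref{eq:cond} holds with
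\[
m_j:=\big\lceil C_1d\,\iota^{3L}4^{-j\alpha_L}\Delta^{-2}\big\rceil
\]
for a large enough $C_1$. The quantity inside the ceiling is then at least one, and $\ln(3m_jNT)\le Cd\iota$. For $j\le J$ we have $2^{j(d_A-2\alpha_L)}\le C\Delta^{4-\theta}$. Consequently,
\[
\sqrt{2^{jd_A}m_jT\ln(3m_jNT)}\le Cd\,\iota^{(3L+1)/2}\sqrt{T\Delta^{2-\theta}}=Cd\,\iota^{(3L+1)/2}\,T\Delta.
\]
Since $T\Delta=T^{e_L}$, Theorem~\ref{thm:general} gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The models.}
Fix $\psi\in C_c^\infty((0,1)^{d_A})$ with maximum $1$ and minimum $-1$. For an integer $1/w$, divide $\cA$ into $K:=w^{-d_A}$ cubes of side $w$. For a cube $Q$ with lower corner $a_Q$, put $\psi_Q(a):=\psi((a-a_Q)/w)$. The first reward is Bernoulli with mean
\begin{equation}\label{eq:model}
r^1(s,a)=\tfrac12+\psi_Q(a)g(s).
\end{equation}
All later rewards are zero, and every transition law is $\mu$. Assumption~\ref{ass} holds whenever $\psi_Qg\in\frac14\cN_L$. Later steps carry no information, so we omit the step index. The initial states $s_t$ are independent and uniform.

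We use two kinds of $g$, both with $bk\le1/4$. In the \emph{plain} case, $g\equiv b$ and $k=1$. In the \emph{scrambled} case,
\begin{equation}\label{eq:scramble}
g=\sum_{i=1}^kg_i,\qquad g_i(s):=b\,\epsilon_i\cos(2\pi\xi_i\cdot s).
\end{equation}
Here $\epsilon_i$ is a uniform sign and $\xi_i$ is uniform on $\Xi_i$, all independently. The sets $\Xi_1,\dots,\Xi_k\subseteq\mathbb N_0^{d_S}\setminus\{0\}$ are disjoint, and each has $W:=2^{16}T^2$ elements. Distinct cosines are orthogonal in $L^2(\cS)$, and each has squared norm $1/2$.

\begin{lemma}\label{lem:hidden}
Suppose $2^{12}\le K\le T$ and $Tb^2\le2^{-20}K$. In either case, for every algorithm there is a cube $Q$ for which the expected regret in \eqref{eq:model}, averaged over $g$, is at least $Tb\sqrt k/6$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:closure}(a), a function in $\cN_2$ or $\cN_3$ belongs to every deeper class after multiplication by a constant. Below, $c_0>0$ is a sufficiently small constant and $T$ is sufficiently large, so that $2^{12}\le K\le T$ in each construction.

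\paragraph{The $T^{e_A}$ lower bound.}
Take the plain case with $1/w=\lceil T^{1/(2\nu+d_A)}\rceil$ and $b=c_0w^\nu$. The coordinates of $(a-a_Q)/2$ lie in $\cN_1$. Lemma~\ref{lem:closure}(c), with $\Phi(x)=\psi(2x)$, gives $\psi_Qg\in\frac14\cN_L$. Also $Tb^2/K\le c_0^2$. Lemma~\ref{lem:hidden} gives regret at least $cTw^\nu\ge cT^{e_A}$.

\paragraph{Choosing the frequencies.}
Put $d':=\min\{d_S,\lceil\ln T\rceil\}$ and $F:=\lceil(2^{16}T^3)^{1/d'}\rceil$, so that $F\le CT^{3/d_S}$. For $k\le T$, the sets $\Xi_i$ fit inside $[F]^{d'}\times\{0\}^{d_S-d'}$. Every frequency then satisfies
\begin{equation}\label{eq:freq}
(1+2\pi\|\xi\|_1)^{\nu+1}\le C(d'F)^{\nu+1}\le C\Lambda.
\end{equation}

\paragraph{The $T^{3/4}$ lower bound.}
Take the scrambled case with $w=2^{-12}$, $k=\lceil\sqrt T\rceil$, and $b=c_0/(k\Lambda)$. Fourier inversion writes $\psi_Q(a)\cos(2\pi\xi\cdot s)$ as an integral over $\zeta\in\mathbb R^{d_A}$ of cosines with frequencies $2\pi(\pm\xi,\zeta)$. The weights decrease rapidly in $\zeta$, uniformly in $Q$. By Lemma~\ref{lem:closure}(b) and \eqref{eq:freq}, this product lies in $C\Lambda\cN_2$. Hence $\psi_Qg\in\frac14\cN_L$. Since $Tb^2\le c_0^2$, Lemma~\ref{lem:hidden} gives regret at least $cT^{3/4}/\Lambda$. This completes the proof for $L=2$.

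\paragraph{The lower bound for $L\ge3$.}
Take the scrambled case with
\[
1/w=\lceil T^{1/(2\nu+d_A+2)}\rceil,\qquad k=w^{-2},\qquad b=\frac{c_0w^{\nu+1}}{C_0\Lambda},
\]
where $C_0\ge1$ is chosen below. Then $k\le T$, $bk\le c_0$, and $Tb^2/K\le c_0^2$. We can write
\[
g=c_0w^{\nu-1}G,\qquad G(s):=\frac1{C_0k\Lambda}\sum_{i=1}^k\epsilon_i\cos(2\pi\xi_i\cdot s).
\]
For large $C_0$, Lemma~\ref{lem:closure}(b) and \eqref{eq:freq} give $G\in\cN_2$.

The sum defining $G$ depends on $d'$ coordinates and is $2\pi kd'F$-Lipschitz for $\|\cdot\|_\infty$. Its supremum is therefore within one of its maximum over a net of size $\exp(C\ln^2T)$. By Hoeffding's inequality and a union bound, the sum is uniformly bounded by $C\sqrt k\ln T$ with probability at least $1-1/T$. Since $\Lambda\ge\ln T$, on this event $\|G\|_\infty\le k^{-1/2}=w$ for large $C_0$.

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=y$ on $[-1,1]$. On the same event,
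\[
\psi_Q(a)g(s)=c_0w^\nu\,\psi\Big(\frac{a-a_Q}w\Big)\,\chi\Big(\frac{G(s)}w\Big).
\]
The coordinates of $a-a_Q$ lie in $C_2\cN_2$ for some $C_2$. Lemma~\ref{lem:closure}(c), with $\Phi(x,y)=\psi(C_2x)\chi(y)$, places this function in $Cc_0\cN_3\subseteq\frac14\cN_L$. The complementary event contributes at most one to the average regret. Lemma~\ref{lem:hidden} therefore gives
\[
\Reg_L^*(T)\ge\frac{Tb\sqrt k}6-1\ge\frac c\Lambda\,T^{(\nu+d_A+2)/(2\nu+d_A+2)}-1.
\]
The first construction shows that $\Reg_L^*(T)\ge1$, so the last term can be removed by halving $c$. The three bounds together prove the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Put $n:=\lceil64T/K\rceil$. The hypotheses give $n\le T/32$ and $nb^2\le2^{-13}$. Let $N_Q$ count the actions played in $Q$, and let $\PP_0$ be the law of the interaction when $g=0$. Choose $Q$ with $\E_0N_Q\le T/K$, so that $\PP_0(N_Q\ge n)\le1/64$.

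Let $\PP$ be the law under \eqref{eq:model} with random $g$. Let $\PP'$ be the same law, except that the perturbation is switched off after the $n$th visit to $Q$. The event $\{N_Q\ge n\}$ has the same probability under $\PP$ and $\PP'$. We claim that the laws of the observed history satisfy
\begin{equation}\label{eq:kl}
\operatorname{KL}(\PP'\|\PP_0)\le2^{-11}.
\end{equation}
For Bernoulli laws, $\operatorname{kl}(\frac12+x,\frac12)\le4x^2$. In the plain case the chain rule thus bounds the divergence by $4nb^2\le2^{-11}$.

In the scrambled case, let $\mathcal J$ be the history before episode $t$, excluding $s_t$. The pair $(s_t,a_t)$ carries no further information about $g$, and $s_t$ is uniform and independent of $\mathcal J$. The contribution of episode $t$ to the divergence is therefore at most
\begin{equation}\label{eq:post}
4\,\E'\big\|\E'[g\mid\mathcal J]\big\|_2^2=4\sum_i\E'\big\|\E'[g_i\mid\mathcal J]\big\|_2^2\le4\sum_i\E'\big\|\E'[g_i\mid\mathcal J,(g_l)_{l\ne i}]\big\|_2^2.
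\end{equation}
The equality holds because the frequency sets are disjoint, and the inequality is Jensen's.

Fix $i$ and $(g_l)_{l\ne i}$. Let $\E''$ refer to the switched-off experiment with $g_i$ deleted. For each of the $2W$ values $x$ of $(\epsilon_i,\xi_i)$, let $Z_x$ be the likelihood ratio of $\mathcal J$ relative to this experiment. All reward means lie in $[1/4,3/4]$. Each of the at most $n$ perturbed observations thus multiplies the conditional second moment of $Z_x$ by at most $1+16b^2/3$, and the other observations leave it unchanged. Hence $\E''Z_x^2\le\exp(16nb^2/3)\le2$.

The posterior probability of $x$ is $\omega_x=Z_x/\sum_{x'}Z_{x'}$, and the history has density $\sum_xZ_x/(2W)$. It follows that
\[
\E'\sum_x\omega_x^2=\frac1{2W}\,\E''\frac{\sum_xZ_x^2}{\sum_xZ_x}\le\frac1{2W}\Big(\sum_x\E''Z_x^2\Big)^{1/2}\le W^{-1/2}.
\]
By orthogonality, the posterior mean of $g_i$ has squared norm at most $\frac{b^2}2\sum_x\omega_x^2$. Summing \eqref{eq:post} over episodes and using $kb^2\le1/16$, we bound the divergence by $2Tkb^2W^{-1/2}\le2^{-11}$. This proves \eqref{eq:kl}.

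Pinsker's inequality now gives $\PP(N_Q\ge n)\le1/64+1/64$, so $\E N_Q\le T/16$. The best mean reward at $s$ is $\frac12+|g(s)|$, and actions outside $Q$ earn $\frac12$. By Cauchy--Schwarz, the average regret is at least
\[
\E\sum_t|g(s_t)|\mathbf 1\{a_t\notin Q\}\ge T\,\E|g(s_1)|-\sqrt{T\,\E g(s_1)^2\cdot\E N_Q}\ge T\Big(\E|g(s_1)|-\tfrac14\sqrt{\E g(s_1)^2}\Big).
\]
In the plain case the last expression equals $3Tb/4$. In the scrambled case, $\E g(s_1)^2=kb^2/2$. For $x\in[-1,1]^k$, Khinchin's inequality \citep{szarek} gives
\[
\E\Big|\sum_i\epsilon_ix_i\Big|\ge\frac{\|x\|_2}{\sqrt2}\ge\frac{\|x\|_2^2}{\sqrt{2k}}.
\]
Thus $\E|g(s_1)|\ge b\sqrt k/(2\sqrt2)$, and the regret is at least $Tb\sqrt k/(4\sqrt2)\ge Tb\sqrt k/6$.
\end{proof}

\end{document}
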